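# Alignment conditions in the extremal principle for two families of sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremal principle for families of closed sets due to Cuong, Kruger and Thao produces normals that almost cancel and are almost aligned with the gap between their base points. We determine how far this alignment can be improved for two families in an Asplund space, with Fréchet normals. A relation between the direction of the gap and the normals holds for all extremal pairs, up to an arbitrarily small error, if and only if each of its ε-neighbourhoods contains the normalized subdifferential graph of a Lipschitz, possibly nonconvex, gauge. For every other relation we construct a counterexample. The known relation cannot be replaced by a smaller closed one, but nonconvex gauges give conditions that do not follow from those of all norms together. For three or more families the gauge condition is sufficient but not necessary.

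**AMS classification:** 49J52; 49J53; 46B20

## 1. Introduction and preliminaries

This paper asks which conclusions can be added to the *extremal principle*. The principle goes back to Kruger & Mordukhovich [1], and its Fréchet normal form characterizes Asplund spaces [2,3]. It originally concerned sets that can be pushed apart by small translations. Set-valued deformations were admitted in [4], and Cuong, Kruger & Thao [5] passed to arbitrary families of sets.

**Definition 1.1** (Extremality and stationarity [5]). Let $\Xi_1,\ldots,\Xi_n$ ($n\ge2$) be families of subsets of a normed space $X$, and $\bar x\in X$. The collection $\{\Xi_1,\ldots,\Xi_n\}$ is

(i) *extremal* at $\bar x$ if, for some $\rho\in(0,+\infty]$ and every $\varepsilon>0$, there are $A_i\in\Xi_i$ with $d(\bar x,A_i)<\varepsilon$ and $\bigcap_iA_i\cap B_\rho(\bar x)=\emptyset$;

(ii) *approximately stationary* at $\bar x$ with respect to sets $\Omega_1,\ldots,\Omega_n\subset X$ if, for every $\varepsilon>0$, there are $\rho\in(0,\varepsilon)$, $\bar x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $A_i\in\Xi_i$ with $d(\bar x_i,A_i)<\varepsilon\rho$ and $\bigcap_i(A_i-\bar x_i)\cap\rho\mathbb B=\emptyset$.

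Property (i) implies (ii) with $\Omega_i=\{\bar x\}$. This choice is understood whenever the sets $\Omega_i$ are not mentioned. The following is the Asplund space part of [5, Theorem 3.4], with $N$ denoting the Fréchet normal cone.

**Theorem 1.2** (Extremal principle for families). *Let $X$ be Asplund, and let the families consist of closed sets and satisfy Definition 1.1(ii). For all $\varepsilon>0$ and $\tau\in(0,1)$ there are $\bar x_i\in\Omega_i\cap B_\varepsilon(\bar x)$, $A_i\in\Xi_i$, $x_i\in A_i\cap B_\varepsilon(\bar x)$, $x_i^*\in N_{A_i}(x_i)$ and $x\in\varepsilon\mathbb B$ such that $\|\sum_ix_i^*\|<\varepsilon$, $\sum_i\|x_i^*\|=1$ and*
$$\sum_{i=1}^n\langle x_i^*,x+\bar x_i-x_i\rangle>\tau\max_{1\le i\le n}\|x+\bar x_i-x_i\|.\tag{1}$$

Alignment conditions such as (1) originate with Zheng & Ng [6]; see also [7]. The most general version known to us, due to Cuong & Kruger [8], allows arbitrary compatible norms on the product space. When the sets may be translated freely, alignment follows from the other conclusions [9, Remark 1.1]. For general families it is additional information. It also depends on the norm, whereas the hypothesis does not. One may therefore ask for *all* conditions that could stand in place of (1).

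We answer this for two families, the case used in the application to set-valued optimization in [5]. We consider arbitrary relations between the direction of the gap and the Fréchet normals, required to hold up to an arbitrarily small error. Theorem 3.2 shows that the valid relations are exactly those obtainable, in the limit, by minimizing a positively homogeneous Lipschitz penalty. Its main part is the construction of an extremal pair violating any other relation. Nonconvex penalties are indispensable (Example 4.2), and the classification fails for every $n\ge3$ (Example 4.5).

The construction adapts Perron's method for Hamilton–Jacobi equations, due to Ishii [10]. The use of a largest closed set whose normals obey a constraint, and of the opposite constraint on its complement, also appears in Cardaliaguet's work on discriminating kernels [11]. Here the constraint is arbitrary, and neither compactness nor smooth test functions are available.

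Throughout, $X$ and $Z$ are nonzero Asplund spaces. Products carry the maximum norm and their duals the sum norm. We write $B_\delta(x)$ and $\mathbb B$ for open balls, $\overline B_\delta(x)$ for closed balls, $S_Z$ for the unit sphere and $\partial$ for the Fréchet subdifferential. For $z\neq0$ put $\hat z:=z/\|z\|$. Then
$$\|\hat a-\hat b\|\le2\|a-b\|/\|b\|.\tag{2}$$
If $h$ is continuous, convex and negative somewhere, then
$$N_{\{h\le0\}}(a)\subset\mathbb R_+\partial h(a).\tag{3}$$

Section 2 extends Theorem 1.2 to nonconvex gauges. Section 3 proves the classification. Section 4 contains consequences and examples.

## 2. Generalized separation with gauges

Let $\Delta$ be the diagonal of $X^n$ and $Q:X^n\to Y:=X^n/\Delta$ the quotient map. Thus
$$\|Qz\|=\inf_{x\in X}\max_i\|x+z_i\|,\qquad Y^*=\Big\{y^*\in(X^*)^n\ \Big|\ \sum_iy_i^*=0\Big\}.$$

A *rule* on $Z$ is any set $P\subset S_Z\times S_{Z^*}$. Its open $\varepsilon$-neighbourhood in $S_Z\times S_{Z^*}$ is denoted by $P_\varepsilon$.

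**Definition 2.1** (Valid rules). Let $P$ be a rule on $Y$. The collection $\{\Xi_1,\ldots,\Xi_n\}$ is *$P$-separated* at $\bar x$ with respect to $\Omega_1,\ldots,\Omega_n$ if, for every $\varepsilon>0$, there are $\bar x_i\in\Omega_i\cap B_\varepsilon(\bar x)$, $A_i\in\Xi_i$, $x_i\in A_i\cap B_\varepsilon(\bar x)$, $x_i^*\in N_{A_i}(x_i)$ and $(y,y^*)\in P$ such that
$$v:=Q(\bar x_1-x_1,\ldots,\bar x_n-x_n)\ne0,\qquad\|\hat v-y\|<\varepsilon,\qquad\sum_i\|x_i^*-y_i^*\|<\varepsilon.\tag{4}$$
The rule is *valid* if, for families of closed sets, approximate stationarity always implies $P$-separation (at the same point, with respect to the same sets).

A *gauge* on $Z$ is a positively homogeneous Lipschitz function $p$ with $p\ge c\|\cdot\|$ for some $c>0$. It need not be convex or even. Testing a subgradient $z^*\in\partial p(z)$, $z\ne0$, in the directions $\pm z$ gives
$$\langle z^*,z\rangle=p(z),\qquad\text{hence}\qquad\|z^*\|\ge c.\tag{5}$$
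Also $\partial p(tz)=\partial p(z)$ for $t>0$. The rule of $p$ is
$$G(p):=\{(\hat z,\hat z^*)\mid z\ne0,\ z^*\in\partial p(z)\}.$$

*Remark 1.* The conclusion of Theorem 1.2 is equivalent to $J$-separation, where
$$J:=G(\|\cdot\|_Y)=\{(y,y^*)\in S_Y\times S_{Y^*}\mid\langle y^*,y\rangle=1\}.$$
Indeed, denote the maximum in (1) by $m$. Given (4) with $P=J$ and small $\varepsilon$, normalize $(x_1^*,\ldots,x_n^*)$ and choose $x$ with $m<(1+\varepsilon)\|v\|$. Then $x$ and $\sum_ix_i^*$ are $O(\varepsilon)$, and the left side of (1) is at least $\big(\frac{1-\varepsilon}{1+\varepsilon}-2\varepsilon\big)m$.

Conversely, given the conclusion of Theorem 1.2 with $\varepsilon<\tau$, subtract $\sum_ix_i^*$ from $x_n^*$. This produces $w^*\in Y^*$ within $\varepsilon$ of $(x_i^*)$ such that $\langle w^*,v\rangle>(\tau-\varepsilon)\|v\|$. By the Bishop–Phelps–Bollobás theorem [12], the distance from $(\hat v,\hat w^*)$ to $J$ tends to $0$ as $\tau\to1$ and $\varepsilon\to0$.

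The next lemma records the standard variational argument.

**Lemma 2.2.** *Let $C\subset Z$ be closed, $f:Z\to\mathbb R$ Lipschitz, $w\in C$, $\sigma,\delta>0$, and*
$$f(w)<\inf_{C\cap\overline B_\delta(w)}f+\sigma\delta.$$
*Then there is $z_0\in C\cap B_\delta(w)$ such that every neighbourhood of $z_0$ contains points $z\in C$ and $z'$ with $d(0,N_C(z)+\partial f(z'))<\sigma$.*

*Proof.* The hypothesis holds with some $\sigma'\in(0,\sigma)$. Ekeland's principle gives $z_0\in C\cap B_\delta(w)$ minimizing $f+\sigma'\|\cdot-z_0\|$ on $C\cap\overline B_\delta(w)$, hence locally on $C$. Apply the fuzzy sum rule [3, Theorem 2.33] to these two Lipschitz summands and the indicator function of $C$. ∎

**Theorem 2.3** (Extremal principle with gauges). *Let $n\ge2$. A rule $P$ on $Y$ is valid provided that*
$$\text{for every }\varepsilon>0\text{ there is a gauge }p\text{ with }G(p)\subset P_\varepsilon.\tag{G}$$

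*Proof.* By the triangle inequality, it suffices to show that every $G(p)$ is valid. Let $p$ be $L$-Lipschitz with $p\ge c\|\cdot\|$. Let $\varepsilon\in(0,1)$ and $\xi:=c\varepsilon/(2L)\le\varepsilon/2$.

Approximate stationarity gives $\rho\in(0,\xi)$, $\bar x_i\in\Omega_i\cap B_\xi(\bar x)$ and $A_i\in\Xi_i$ such that $C:=\prod_i(A_i-\bar x_i)$ misses $\Delta\cap\rho\mathbb B$ and contains a point $w$ with $\|w\|<\xi\rho$. The function $f(z):=p(-Qz)$ is nonnegative, and $f(w)<L\xi\rho$.

Apply Lemma 2.2 with $\sigma=2L\xi$ and $\delta=\rho/2$. Since $\|z_0\|<\rho$, we have $Qz_0\ne0$. Choose $z,z'$ so close to $z_0$ that $\|z\|<\rho$ and the vectors $v:=-Qz$ and $v':=-Qz'$ are nonzero, with $\|\hat v-\hat v'\|<\varepsilon$.

The function $f$ is constant along $\Delta$, and every $h\in Y$ has a preimage of norm at most $2\|h\|$. Hence $\partial f(z')\subset-\partial p(v')$. We obtain $z^*\in N_C(z)$ and $q^*\in\partial p(v')$ with $\|z^*-q^*\|<c\varepsilon$.

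Put $x_i:=\bar x_i+z_i\in A_i\cap B_\varepsilon(\bar x)$ and $x_i^*:=z_i^*/\|q^*\|\in N_{A_i}(x_i)$. By (5), condition (4) holds with $(y,y^*)=(\hat v',\hat q^*)\in G(p)$. ∎

For norms, Theorem 2.3 is essentially contained in [8], and the proof above is the usual one. We show next that, for two families, this proof yields every valid rule.

## 3. Extremal principles for a pair of families

We first need to approximate normals to the closure of a union.

**Lemma 3.1.** *Let $V$ be the closure of a union of closed sets $A_j\subset Z$. Let $x\in V$, $x^*\in N_V(x)$ and $\eta>0$. Then there are $j$, $a\in A_j\cap B_\eta(x)$ and $a^*\in N_{A_j}(a)$ with $\|a^*-x^*\|<\eta$.*

*Proof.* Put $\sigma:=\eta/2$ and $f(z):=\sigma\|z-x\|-\langle x^*,z-x\rangle$. Choose $\delta\in(0,\eta/2)$ such that $f\ge0$ on $V\cap\overline B_{2\delta}(x)$. Some $A_j$ contains a point $w\in B_\delta(x)$ with $f(w)<\sigma\delta$. Apply Lemma 2.2 to $A_j$, noting that all subgradients of $f$ lie within $\sigma$ of $-x^*$. ∎

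For $n=2$ we identify $Y$ isometrically with $X$ through $Q(z_1,z_2)\mapsto(z_1-z_2)/2$. A functional $u^*\in X^*$ then corresponds to $(u^*/2,-u^*/2)$. When $\bar x_1=\bar x_2$, condition (4) says that, for some $(u,u^*)\in P$, the direction of $x_2-x_1$ is close to $u$, while $2x_1^*$ and $-2x_2^*$ are close to $u^*$.

Our counterexamples use the family $\Xi_0:=\{\{0\}\}$. By (2) and the equality $N_{\{0\}}(0)=X^*$, a pair $\{\Xi_0,\Xi\}$ is $P$-separated at $0$ if and only if, for every $\varepsilon>0$, there are
$$A\in\Xi,\quad 0\ne a\in A\cap\varepsilon\mathbb B,\quad0\ne a^*\in N_A(a)\quad\text{with}\quad(\hat a,-\hat a^*)\in P_\varepsilon.\tag{6}$$

**Theorem 3.2** (Classification of valid rules). *Let $X$ be Asplund, $n=2$, and $P\subset S_X\times S_{X^*}$. The following are equivalent:*

(i) *$P$ is valid;*

(ii) *$\{\Xi_0,\{A_k\mid k\in\mathbb N\}\}$ is $P$-separated at $0$ whenever the sets $A_k$ are closed, $0\notin A_k$ and $d(0,A_k)\to0$;*

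(iii) *$P$ satisfies* (G).

*Proof.* The pairs in (ii) are extremal at $0$ with $\rho=+\infty$, so (i) implies (ii). Theorem 2.3 shows that (iii) implies (i).

Assume (ii), fix $\varepsilon\in(0,1)$ and put $U:=P_\varepsilon$. Call a closed set $A\subset X$ *evasive* if $0\notin A$ and
$$(\hat a,-\hat a^*)\notin U\quad\text{for all }a\in A\cap\mathbb B\text{ and }0\ne a^*\in N_A(a).$$
For example, $X\setminus\mathbb B$ is evasive. Let $V$ be the closure of the union of all evasive sets.

*Step 1: $V$ is the largest evasive set.* If $0\in V$, there are evasive sets $A_k$ with $d(0,A_k)\to0$. They violate (6), contrary to (ii). Hence $V\cap r\mathbb B=\emptyset$ for some $r\in(0,1]$.

Suppose that $x\in V\cap\mathbb B$, $0\ne x^*\in N_V(x)$ and $(\hat x,-\hat x^*)\in U$. Since $\mathbb B$ and $U$ are open, Lemma 3.1 gives a point and a normal with the same properties in some evasive set. This is impossible, so $V$ is evasive.

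Put $K:=\operatorname{cl}(X\setminus V)$. Then $r\overline{\mathbb B}\subset K\subset\overline{\mathbb B}$.

*Step 2: the normals to $K$ obey the rule.* We claim that
$$x\in K,\quad0\ne x^*\in N_K(x)\quad\Longrightarrow\quad(\hat x,\hat x^*)\in\operatorname{cl}U.\tag{7}$$
Here $x\ne0$, because $0\in\operatorname{int}K$. Suppose (7) fails, with $\|x^*\|=1$. Choose first $\sigma\in(0,1/2)$ and then $\delta\in(0,\|x\|)$ so small that
$$(\hat z,\hat z^*)\notin U\quad\text{whenever }\|z-x\|\le\delta\text{ and }\|z^*-x^*\|\le2\sigma,\tag{8}$$
$$\langle x^*,z-x\rangle\le\sigma\|z-x\|\quad\text{for all }z\in K\cap\overline B_\delta(x).\tag{9}$$
Define
$$h(z):=2\sigma\|z-x\|-\langle x^*,z-x\rangle-\sigma\delta/2,\qquad C:=\{z\in\overline B_\delta(x)\mid h(z)\le0\}.$$
As $h(x)<0$, the set $C$ is a closed convex neighbourhood of $x$. It does not contain $0$.

We check that $V\cup C$ is evasive. Let $a\in(V\cup C)\cap\mathbb B$ and $0\ne a^*\in N_{V\cup C}(a)$.

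- If $a\in V$, then $a^*\in N_V(a)$, and Step 1 applies.
- If $a\notin V$, then $a\in C\cap K$, and (9) gives $0\ge h(a)\ge\sigma\|a-x\|-\sigma\delta/2$. Thus $\|a-x\|\le\delta/2$, and $C$ coincides with $\{h\le0\}$ near $a$. Since $a^*\in N_C(a)$, inclusion (3) shows that $-a^*$ is a positive multiple of a functional within $2\sigma$ of $x^*$. By (8), $(\hat a,-\hat a^*)\notin U$.

Maximality now gives $C\subset V$. Hence $x\in\operatorname{int}V$, contradicting $x\in K$. This proves (7).

*Step 3: construction of a gauge.* For $M>2/r$, put
$$p(x):=\inf\{t+M\|x-ty\|\mid t>0,\ y\in K\}.$$
This function is positively homogeneous and $M$-Lipschitz. The inclusions for $K$ give $\|x\|\le p(x)\le\|x\|/r$, so $p$ is a gauge.

The union of the closed sets
$$tK+e\qquad(t>0,\ e\in X,\ t+M\|e\|\le1)$$
lies between $\{p<1\}$ and $W:=\{p\le1\}$. Its closure is therefore $W$.

Let $p(x)=1$ and $x^*\in\partial p(x)$. Then $\|x\|\ge r$, $\|x^*\|\ge1$ and $x^*\in N_W(x)$. Translations and positive dilations preserve normal cones. Lemma 3.1 with $\eta=1/M$ therefore gives $t,e$ as above, $y\in K$ and $y^*\in N_K(y)$ such that
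$$\|ty+e-x\|<1/M,\qquad\|y^*-x^*\|<1/M.$$
In particular $\|ty-x\|<2/M<r$, so $y\neq0$, and likewise $y^*\ne0$. By (2),
$$\|\hat y-\hat x\|<\frac4{Mr},\qquad\|\hat y^*-\hat x^*\|<\frac2M.$$
By (7), $(\hat y,\hat y^*)\in\operatorname{cl}P_\varepsilon$. Taking $M>4/(r\varepsilon)$, we obtain $G(p)\subset P_{2\varepsilon}$. Since $\varepsilon$ was arbitrary, (G) holds. ∎

*Remark 2.*

(i) If (G) fails, the proof shows that $0\in V$ for some $\varepsilon$. A sequence of evasive sets approaching the origin, together with $\Xi_0$, is then a globally extremal pair that is not $P$-separated.

(ii) Assuming global extremality instead of approximate stationarity yields no additional rule. This remains so if one family is $\Xi_0$ and the other is countable.

(iii) Any pair of families that is $G(p)$-separated for every gauge $p$ is $P$-separated for every valid rule $P$. In this sense Theorem 2.3 is the strongest extremal principle for two families that can be expressed by rules.

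## 4. Consequences and examples

Until Example 4.5, we take $n=2$ and $\dim X\ge2$. The first statement shows in particular that the rule $J$ of Theorem 1.2 has no proper closed valid subset.

**Proposition 4.1** (Minimality). *If $p$ is a convex gauge and $P\subset G(p)$ is valid, then $P$ is dense in $G(p)$.*

*Proof.* Let $p\ge c\|\cdot\|$, $(u,u^*)\in G(p)$ and $\sigma\in(0,1)$. Put
$$A:=\{a\in X\mid\langle u^*,a-u\rangle\ge\sigma\|a-u\|\}.$$
This is a closed convex cone with vertex $u$, and $0\notin A$ by (5). By (2) and (3), every unit normal $a^*\in N_A(a)$ satisfies
$$\|a^*+u^*\|\le2\sigma,\qquad\langle a^*,a-u\rangle=0.$$
The pair $\{\Xi_0,\{tA\mid t>0\}\}$ is extremal at $0$. By (6), there are $a_k\in A$, unit normals $a_k^*\in N_A(a_k)$ and $(u_k,u_k^*)\in P$ with $\hat a_k-u_k\to0$ and $a_k^*+u_k^*\to0$.

Let $q_k^*\in\partial p(u_k)$ be a positive multiple of $u_k^*$. These functionals are bounded, and convexity and (5) give
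$$p(u)\ge\langle q_k^*,u\rangle=\langle q_k^*,a_k\rangle-\langle q_k^*,a_k-u\rangle=p(a_k)+o(1+\|a_k\|).$$
Thus $(a_k)$ is bounded and $\limsup p(a_k)\le p(u)$. On the other hand, the subgradient inequality at $u$ gives $p(a_k)\ge p(u)+c\sigma\|a_k-u\|$. Hence $a_k\to u$, and $d((u,u^*),P)\le2\sigma$. Let $\sigma\to0$. ∎

Although the rules of norms are minimal, even all of them together do not exhaust Theorem 2.3.

**Example 4.2** (Nonconvex gauges are needed). In $\mathbb R^2$ put $R(\theta):=2+\cos4\theta$ and
$$p(s\cos\theta,s\sin\theta):=s/R(\theta)\quad(s\ge0),\qquad a(\theta):=e^{-\theta/10}R(\theta)(\cos\theta,\sin\theta).$$
The gauge $p$ is smooth away from $0$, and $p(a(\theta))=e^{-\theta/10}$. The set $A:=a(\mathbb R)\cup\{0\}$ is closed, and $N_A(a(\theta))=a'(\theta)^\perp$.

The pairs $(\hat a(\theta),u^*)$ with unit $u^*\perp a'(\theta)$ form a compact set, since $a(\theta+2\pi)=e^{-\pi/5}a(\theta)$. This set misses the compact set $G(p)$, because $\langle\nabla p(a(\theta)),a'(\theta)\rangle\ne0$. By (6), the pair $\{\Xi_0,\{A\}\}$ is not $G(p)$-separated at $0$.

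Now let $q$ be any convex gauge. We have
$$a(\pi/4)=\frac{e^{\pi/40}}{3\sqrt2}\,a(\pi/2)+\frac{e^{7\pi/40}}{3\sqrt2}\,a(2\pi),$$
and both coefficients are less than $1/2$. Hence $q(a(\theta_1))>q(a(\pi/4))$ for some $\theta_1>\pi/4$. Also $q(a(\theta))\to+\infty$ as $\theta\to-\infty$, so $q\circ a$ has a local minimizer $\theta_0$.

The directional derivatives of $q$ at $a(\theta_0)$ along $\pm a'(\theta_0)$ are nonnegative. Therefore some $q^*\in\partial q(a(\theta_0))$ annihilates $a'(\theta_0)$. The same $q^*$ works at the points $a(\theta_0+2\pi k)$, which tend to $0$. Thus the pair is $G(q)$-separated at $0$.

This pair satisfies the conclusion of Theorem 1.2 in every norm on the plane, yet it fails the necessary condition given by $p$. In particular, Theorem 3.2 would be false if only convex gauges were allowed in (G).

The next two corollaries replace the approximation in (G) by a single gauge. Recall that a locally Lipschitz function whose Fréchet subgradients on an open ball have norm at most $\kappa$ is $\kappa$-Lipschitz there [3, Theorem 3.52].

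Suppose that $g$ is locally Lipschitz on $X\setminus\{0\}$, that $\omega:X\setminus\{0\}\to X^*$ is continuous, and that $\|x^*-\omega(x)\|\le\kappa/\|x\|$ for all $x^*\in\partial g(x)$. Applying the quoted fact to $g-\langle\omega(x),\cdot\rangle$ on small balls gives
$$\Big|g(b)-g(a)-\int_\Gamma\omega\Big|\le\kappa\,\frac{\operatorname{length}\Gamma}{d(0,\Gamma)}\tag{10}$$
for every Lipschitz path $\Gamma$ from $a$ to $b$ avoiding $0$. We also use the classical fact that any two unit vectors can be joined in $S_X$ by a path of length at most $4$. Finally, (5) gives, for every gauge $p$,
$$\partial(\log p)(x)=\{\hat x^*/\langle\hat x^*,x\rangle\mid x^*\in\partial p(x)\}.\tag{11}$$

**Corollary 4.3.** *Let $\dim X<\infty$, and let $P$ be a closed rule on which $\langle u^*,u\rangle>0$. Then $P$ is valid if and only if $G(p)\subset P$ for some gauge $p$.*

*Proof.* Sufficiency is Theorem 2.3. If $P$ is valid, Theorem 3.2 gives gauges $p_k$ with $G(p_k)\subset P_{1/k}$, which we normalize by $\max_{S_X}p_k=1$. By compactness, there is $\gamma>0$ such that $\langle u^*,u\rangle\ge\gamma$ on $G(p_k)$ for all large $k$.

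By (5), these $p_k$ are $(1/\gamma)$-Lipschitz. By (11) and (10) with $\omega=0$, we have $p_k\ge e^{-4/\gamma}$ on $S_X$. Thus a subsequence converges uniformly on $S_X$ to a gauge $p$.

Multiplying its terms by constants tending to $1$, we may assume that $p_k\ge p$. For every $m$, the epigraph of $p$ is then the closure of the union of the epigraphs of the terms with $k\ge m$. Lemma 3.1 in $X\times\mathbb R$ gives $G(p)\subset\operatorname{cl}P_{1/m}$. Let $m\to\infty$. ∎

For single-valued rules, validity amounts to integrability. This parallels the link between integrability and the absence of Ville cycles in consumer theory [13].

**Corollary 4.4** (Single-valued rules).

(i) *Let $\Phi:S_X\to S_{X^*}$ be uniformly continuous, with $\inf_{u\in S_X}\langle\Phi(u),u\rangle>0$. Its graph is valid if and only if $\Phi=p'/\|p'\|$ on $S_X$ for a gauge $p$ of class $C^1$ on $X\setminus\{0\}$.*

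(ii) *Let $T$ be a bounded linear operator on a Hilbert space $X$, with $\inf_{u\in S_X}\langle Tu,u\rangle>0$. The graph of $u\mapsto Tu/\|Tu\|$ is valid if and only if $T$ is self-adjoint.*

*Proof.* (i) Sufficiency is Theorem 2.3. Suppose the graph $P$ is valid, and put
$$\omega(x):=\Phi(\hat x)/\langle\Phi(\hat x),x\rangle.$$
By Theorem 3.2, there are gauges $p_k$ with $G(p_k)\subset P_{1/k}$. By (11) and the assumptions on $\Phi$, for large $k$ every element of $\partial(\log p_k)(x)$ is within $\kappa_k/\|x\|$ of $\omega(x)$, where $\kappa_k\to0$ does not depend on $x$. By (10), $\omega$ has zero integral along every closed Lipschitz path avoiding $0$. Hence $\omega=g'$ for a $C^1$ function $g$ on $X\setminus\{0\}$.

Since $\langle\omega(x),x\rangle=1$, we have $g(tx)=g(x)+\log t$. As $\omega$ is bounded on $S_X$, so is $g$. Thus $p:=e^g$, with $p(0):=0$, is positively homogeneous, is bounded away from zero on $S_X$, and has bounded derivative $p\omega$. It is the required gauge.

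(ii) If $T$ is self-adjoint, take $p(x)=\langle Tx,x\rangle^{1/2}$. Conversely, validity forces $\omega(x)=Tx/\langle Tx,x\rangle$ to have zero integral along $x(t)=a\cos t+b\sin t$ for all linearly independent $a,b$. This integral equals
$$\frac{\langle Ta,b\rangle-\langle Tb,a\rangle}{2}\int_0^{2\pi}\frac{dt}{\langle Tx(t),x(t)\rangle}.$$
Hence $T$ is self-adjoint. ∎

*Remark 3.* A single gauge does not suffice in general. In the Euclidean plane, the closed rule $P:=\{(u,u^*)\mid u_2u_1^*=0\}$ satisfies (G), as the norms $|x_1|/k+|x_2|$ show. A gauge with $G(p)\subset P$ would have $\partial p/\partial x_1=0$ almost everywhere, contradicting $p\ge c\|\cdot\|$.

The last example shows that the restriction to two families in Theorem 3.2 is necessary in every Asplund space.

**Example 4.5** (Three or more families). Let $n\ge3$. Choose $e\in S_X$ and $e^*\in S_{X^*}$ with $\langle e^*,e\rangle=1$. Applying $x\mapsto\langle e^*,x\rangle e$ in each coordinate induces a norm-one projection $\Pi$ of $Y$ onto a subspace $Y_0$ of dimension $n-1$.

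Let $F\subset S_{Y^*}$ be the finite set of tuples with one entry $e^*/2$, one entry $-e^*/2$ and all other entries zero. We claim that the rule
$$P:=\{(y,y^*)\in S_Y\times S_{Y^*}\mid\Pi y=0\ \text{ or }\ y^*\in F\}$$
is valid but violates (G).

*Validity.* When $\Pi y\ne0$, every subgradient of the norm $\|\Pi\cdot\|+\|\cdot\|/k$ at $y$ is within $1/k$ of a unit vector in the range of $\Pi^*$. By Theorem 2.3, the rule
$$\{(y,y^*)\in S_Y\times S_{Y^*}\mid\Pi y=0\ \text{ or }\ y^*=\Pi^*y^*\}$$
is valid. Suppose (4) holds with $y^*=\Pi^*y^*$, that is, with $y^*=(\lambda_1e^*,\ldots,\lambda_ne^*)$. There are $i,j$ with $\lambda_i\ge1/(2n)$ and $\lambda_j\le-1/(2n)$. Divide $x_i^*$ by $2|\lambda_i|$ and $x_j^*$ by $2|\lambda_j|$, and replace the other normals by zero. The resulting tuple is within $n\varepsilon$ of $F$. Hence $P$ is valid.

*Failure of* (G). The restrictions of the elements of $F$ to $Y_0$ have norm one. As $\dim Y_0\ge2$, there is a nonzero $\ell\in Y_0^*$ with
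$$\kappa:=\min_{y^*\in F}d(y^*|_{Y_0},\mathbb R\ell)\in(0,1].$$
Let $p\ge c\|\cdot\|$ be any gauge. Apply Lemma 2.2, with $\sigma=c\kappa/2$, at a minimizer of $p$ on $\{y\in Y_0\mid\ell(y)=1\}$. We obtain $y\ne0$ and $q^*\in\partial p(y)$ with
$$\|\Pi\hat y\|\ge1/2,\qquad d(q^*|_{Y_0},\mathbb R\ell)<c\kappa/2.$$
By (5), $d(\hat q^*,F)\ge\kappa/2$. Thus $(\hat y,\hat q^*)\in G(p)\setminus P_{\kappa/2}$, and (G) fails.

We have not classified the valid rules for $n\ge3$ or for Clarke normals. Conditions depending on the length of the gap or on the positions of the individual points are also outside the scope of Theorem 3.2.

## References

[1] Kruger AY, Mordukhovich BS. Extremal points and the Euler equation in nonsmooth optimization problems. Dokl Akad Nauk BSSR. 1980;24:684–687.

[2] Mordukhovich BS, Shao Y. Extremal characterizations of Asplund spaces. Proc Amer Math Soc. 1996;124:197–205.

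[3] Mordukhovich BS. Variational analysis and generalized differentiation. I: Basic theory. Berlin: Springer; 2006.

[4] Mordukhovich BS, Treiman JS, Zhu QJ. An extended extremal principle with applications to multiobjective optimization. SIAM J Optim. 2003;14:359–379.

[5] Cuong ND, Kruger AY, Thao NH. Extremality of families of sets. arXiv:2403.16511; 2024.

[6] Zheng XY, Ng KF. A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization. SIAM J Optim. 2011;21:886–911.

[7] Bui HT, Kruger AY. Extremality, stationarity and generalized separation of collections of sets. J Optim Theory Appl. 2019;182:211–264.

[8] Cuong ND, Kruger AY. Generalized separation of collections of sets. arXiv:2412.05336; 2024.

[9] Cuong ND, Kruger AY, Thao NH. Sequential extremal principle: refinements and applications. arXiv:2609.11232; 2026.

[10] Ishii H. Perron's method for Hamilton–Jacobi equations. Duke Math J. 1987;55:369–384.

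[11] Cardaliaguet P. Nonsmooth semipermeable barriers, Isaacs' equation, and application to a differential game with one target and two players. Appl Math Optim. 1997;36:125–146.

[12] Bollobás B. An extension to the theorem of Bishop and Phelps. Bull London Math Soc. 1970;2:181–182.

[13] Hurwicz L, Richter MK. Ville axioms and consumer theory. Econometrica. 1979;47:603–619.
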